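# EMPIRICAL SIMILARITY WITH RESTRICTED OUTCOMES AND CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

*Abstract*—A predictor ranks the possible values of a variable in the light of past cases. Gilboa, Lieberman, and Schmeidler (2006) showed that, if every real number can be observed, four axioms on these rankings characterize similarity-weighted averaging. We extend their theorem to arbitrary outcome sets and to every convex loss, on an open interval of predictions, that meets two nondegeneracy conditions. We also weaken transitivity to the absence of strict three-cycles. The axioms hold if and only if the predictor compares weighted losses, with weights that may depend on the two values compared, subject to an explicit Lipschitz bound. We give a necessary and sufficient condition for the axioms to force a single similarity function. For averages, including averages of vectors, the condition is that the outcomes not be confined to a half-line. It therefore fails for positive prices and for binary events. One further axiom yields a single similarity function for every loss in our class.

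## I. Introduction

### A. Motivation

A standard way to predict is to let each past case count in proportion to its similarity to the problem at hand. Here are four problems in which one might do so.

1. A landlord estimates the rent of an apartment. Observed rents are positive.
2. A bank estimates the probability of a default. Each observed outcome is 0 or 1.
3. An appraiser distrusts extreme transactions, and summarizes identical sales by their median.
4. An engineer forecasts a flood level. The cost of an underestimate grows exponentially with its size.

Theorem 1 of Gilboa, Lieberman, and Schmeidler (2006; henceforth GLS) is an axiomatic foundation for similarity weighting, but it covers none of these problems. It requires that every real outcome be observable, and that cases with identical characteristics be summarized by their mean. We ask what the same axioms imply without these requirements. The answer turns out to depend on both the outcomes and the loss.

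### B. What the Axioms Characterize

We fix a loss $L(\xi,y)$, incurred when $\xi$ is predicted and $y$ occurs. Predictions range over an open interval, and $L$ is convex in $\xi$ and nondegenerate in a sense given in section III. We retain the combination and Archimedean axioms of GLS, weaken their order axiom, and replace averaging by minimization of $L$.

Theorem 1 describes all rankings that satisfy these axioms. Each pair of predictions has its own similarity function. As the pair moves, this function may change, but only up to a bound computed from $L$. For squared loss and positive outcomes, the bound says that relative similarities have elasticity at most one, in absolute value, with respect to the midpoint of the pair. For squared loss and unrestricted outcomes the bound is zero, and we obtain the GLS theorem under weaker axioms.

### C. When Is Similarity Fixed?

Suppose that at least two data points are possible. Theorem 2 shows that the axioms force a single similarity function exactly when there are *remote* outcomes: outcomes whose losses are nearly linear, rising and falling, on any given compact interval of predictions. Medians meet this condition. Averages of positive or binary variables do not, and neither do exponential losses. Theorem 3 supplies one more axiom that delivers a single similarity function in these cases too.

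Section II reviews earlier work. Section III contains the general results. Section IV applies them to averages, and section V to other statistics. Section VI concludes. Proofs are in the appendix.

## II. Related Results

### A. Additive Representations

Gilboa and Schmeidler (2001, 2003) derive an additive representation from the order, combination, and Archimedean axioms together with a diversity axiom. O'Callaghan (2021) weakens diversity and adds an axiom of prudence. Our rankings are single-peaked on a line, so that diversity fails, and many of them have no additive representation. We use the Gilboa–Schmeidler theorem only for two alternatives. Our treatment of triples adapts their argument that transitivity makes intersecting indifference hyperplanes linearly dependent.

GLS suggest in their footnote 8, without proof, that the median and other minimizers of convex costs can be axiomatized in the same way as the mean. Section V determines when this is so.

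### B. Weighted Averages of Beliefs

Billot et al. (2005) and Hamze Bajgiran and Owhadi (2021) take a point prediction as the primitive. They obtain weighted averages when the predictions are not collinear, and it is known that this proviso cannot be dropped (see example 3 in the latter paper). GLS offered their theorem as the one-dimensional complement, and later proposed similarity-weighted frequencies as a definition of objective probability (Gilboa, Lieberman, & Schmeidler, 2010). We show that the averaging axiom does not close the one-dimensional gap on a half-line, and we describe all the solutions that remain.

### C. Estimating Equations

Barczy and Páles (2024) characterize point estimators that are given by the sign change of a sum $\sum_i\psi(c_i,t)$. In Barczy and Páles (2022) they relate the existence of such estimators to the monotonicity of ratios $-\psi(c,t)/\psi(c',t)$. This is the closest precedent for our Lipschitz bound, and our derivation uses two-case databases as theirs does. Their primitive is an estimate rather than a ranking, and they do not address when $\psi$ must factor into a similarity weight and a given loss slope.

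## III. Axiomatization

### A. The General Representation

Let $\Gamma$ be a nonempty set of data points, $Y$ a set of outcomes, and $\Theta\subset\mathbb R$ a nonempty open interval of predictions. A loss $L:\Theta\times Y\to\mathbb R$ is *regular* if it is convex in its first argument and satisfies two conditions.

**L1:** For any distinct $\xi,\eta\in\Theta$, some $y$ has $L(\xi,y)<L(\eta,y)$.

**L2:** There is no nondegenerate interval on which all the functions $L(\cdot,y)$ are affine.

As in GLS, a *memory* is a nonzero, finitely supported function $I:\Gamma\times Y\to\mathbb Z_+$. We write $[x,y]$ for the memory consisting of the single case $(x,y)$. Each memory induces a relation $\succsim_I$ on $\Theta$, read "at least as likely as," with strict part $\succ_I$. The first axiom of GLS is the following.

**A1 Order:** Each $\succsim_I$ is complete and transitive.

We need only a weaker form of it.

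**A1′ No Three-Cycles:** Each $\succsim_I$ is complete, and $\xi\succ_I\eta\succ_I\zeta\succ_I\xi$ never occurs.

The next two axioms are unchanged.

**A2 Combination:** If $\xi\succsim_I\eta$ and $\xi\succsim_J\eta$, then $\xi\succsim_{I+J}\eta$. The conclusion is strict if either premise is.

**A3 Archimedean Axiom:** If $\xi\succ_I\eta$, then for each memory $J$ there is $l\in\mathbb N$ with $\xi\succ_{lI+J}\eta$.

The last axiom replaces averaging.

**A4 Loss Minimization:** If $I$ involves a single data point $x$ and at most two distinct outcomes, then $\xi\succsim_I\eta$ iff $\sum_y I(x,y)L(\xi,y)\le\sum_y I(x,y)L(\eta,y)$.

A family $\{\succsim_I\}$ has a *fixed similarity* if there is $s:\Gamma\to\mathbb R_{++}$ such that, for all $I,\xi,\eta$,

$$\xi\succsim_I\eta\quad\text{iff}\quad\sum_{x,y}I(x,y)s(x)\,[L(\xi,y)-L(\eta,y)]\le0. \tag{1}$$

Such a family clearly satisfies A1–A4.

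Let $P=\{(\xi,\eta)\in\Theta^2:\xi<\eta\}$, ordered coordinatewise. For $p=(\xi,\eta)\in P$, put

$$\psi_p(y)=\frac{L(\xi,y)-L(\eta,y)}{\eta-\xi}.$$

This measures how strongly $y$ favors the higher prediction. By L1, $\psi_p$ takes both signs. By convexity, $p\le q$ implies $\psi_p\ge\psi_q$. For $p\le q$, define

$$\alpha(p,q)=\inf_{y:\,\psi_q(y)>0}\frac{\psi_p(y)}{\psi_q(y)},\qquad \beta(p,q)=\inf_{y:\,\psi_p(y)<0}\frac{\psi_q(y)}{\psi_p(y)}. \tag{2}$$

Both numbers lie in $[1,\infty)$. Set $\delta(p,q)=\log\alpha(p,q)+\log\beta(p,q)$.

We compare similarity functions by Hilbert's projective distance (see Birkhoff, 1957),

$$H(s,s')=\sup_{x,x'\in\Gamma}\log\frac{s(x)\,s'(x')}{s(x')\,s'(x)}.$$

It is symmetric, obeys the triangle inequality, and vanishes exactly on proportional functions.

**Theorem 1.** For a regular loss, statements (i) and (ii) are equivalent.

(i) The family $\{\succsim_I\}$ satisfies A1′ and A2–A4.

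(ii) The relations $\succsim_I$ are reflexive, and there are functions $s_p:\Gamma\to\mathbb R_{++}$, $p\in P$, with two properties. First, for each $p=(\xi,\eta)$ and each $I$, the sum

$$W_p(I)=\sum_{x,y}I(x,y)s_p(x)\psi_p(y)$$

satisfies

$$\eta\succsim_I\xi\ \text{ iff }\ W_p(I)\ge0,\qquad \xi\succsim_I\eta\ \text{ iff }\ W_p(I)\le0. \tag{$*$}$$

Second,

$$H(s_p,s_q)\le\delta(p,q)\quad\text{whenever }p\le q. \tag{$**$}$$

Each $s_p$ is unique up to a positive factor. Moreover, the family in (ii) satisfies A1 under either of the following conditions:

(a) The inequality $(**)$ is strict whenever $\delta(p,q)>0$.

(b) For no distinct $p\le q$ are both infima in (2) attained.

### B. Discussion

Condition $(*)$ says that any two predictions are compared by their weighted losses. Condition $(**)$ ties the different comparisons together.

To see why it takes this form, consider a memory with two types of cases, one pulling the prediction up and the other pulling it down. As the pair moves to the right, convexity weakens the upward pull and strengthens the downward one. Their ratio changes by a factor of at least $\alpha\beta$. Similarity weights may move against this effect, but may not overturn it. The main step in the proof is to show that overturning it would create a strict cycle in some memory. Single-peakedness is thus a consequence of the axioms.

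### C. Fixed Similarity

We say that $L$ has *remote outcomes* if, for every compact interval $[u,v]\subset\Theta$ and every $\varepsilon>0$, there are $y,y'\in Y$ such that, on $[u,v]$:

- $L(\cdot,y)$ is strictly decreasing and $L(\cdot,y')$ is strictly increasing;
- for each of these two functions, the ratio of any two chord slopes is at most $1+\varepsilon$.

**Theorem 2.** Let $L$ be regular and $|\Gamma|\ge2$. The following are equivalent.

(i) Every family satisfying A1′ and A2–A4 has a fixed similarity.

(ii) Every family satisfying A1–A4 has a fixed similarity.

(iii) $L$ has remote outcomes.

Thus full transitivity does not help when remote outcomes are missing. What does help is to forbid cycles in *changes* of opinion. The next axiom says that replacing one body of evidence $J$ by another, $I$, cannot reverse three comparisons around a cycle, whatever the background evidence in each comparison. Its role is similar to that of prudence in O'Callaghan (2021).

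**A5 No Cyclic Revision:** There are no memories $I,J,K_1,K_2,K_3$ and predictions $\xi_1,\xi_2,\xi_3$ such that, with $\xi_4=\xi_1$,

$$\xi_i\succ_{I+K_i}\xi_{i+1}\quad\text{and}\quad\xi_{i+1}\succ_{J+K_i}\xi_i\qquad(i=1,2,3).$$

**Theorem 3.** For a regular loss, a family has a fixed similarity if and only if its relations are complete and satisfy A2–A5.

## IV. The Case of Averages

### A. The Role of the Outcome Set

Let $Y\subset\mathbb R^d$ have at least two points, let $\Theta$ be the relative interior of its convex hull, and let $L(\xi,y)=\|\xi-y\|^2$. The axioms and equation (1) make sense verbatim. A4 is now the averaging axiom of GLS, restricted to two outcomes. Equation (1) says that predictions are ranked by their distance from

$$y_{s,I}=\frac{\sum_{x,y}I(x,y)s(x)\,y}{\sum_{x,y}I(x,y)s(x)}.$$

**Theorem 4.** In this setting, with $|\Gamma|\ge2$, axioms A1′ and A2–A4 characterize similarity-weighted averaging if and only if $Y$ is not contained in a half-line. The same is true with A1 in place of A1′.

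Theorem 1 of GLS is the case $Y=\mathbb R$. (When $|\Gamma|=1$, it follows directly from our theorem 1.) Sets such as $Y=\mathbb Z$, or three noncollinear points, do equally well.

For $Y\subset\mathbb R$, write $a=\inf Y$ and $b=\sup Y$, and let $t_p$ be the midpoint of the pair $p$. Then $\psi_p(y)=2(y-t_p)$, so that

$$\alpha(p,q)=\frac{b-t_p}{b-t_q},\qquad\beta(p,q)=\frac{t_q-a}{t_p-a},$$

where a ratio involving an infinite endpoint is read as 1. Hence

$$\delta(p,q)=h(t_q)-h(t_p),\qquad h(t)=\log(t-a)-\log(b-t), \tag{3}$$

with any term involving an infinite endpoint omitted. For $Y=(0,\infty)$, $h$ is the logarithm. For $Y=\{0,1\}$, it is the log odds. If $Y$ lacks a maximum or a minimum, condition (b) holds, and theorem 1 is an exact characterization under A1 as well.

Equation (3) also gives an approximate form of the GLS theorem. Take any two pairs $p,q$ within $[u,v]\subset\Theta$. Apply the triangle inequality once through their coordinatewise minimum and once through their maximum, and average the two bounds. This gives

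$$H(s_p,s_q)\le h(v)-h(u).$$

For instance, let $Y=[-M,M]$ and $0<R<M$. Across all comparisons within $[-R,R]$, relative similarities agree up to a factor of $\big((M+R)/(M-R)\big)^2$.

### B. An Example

Let $\Gamma=\{x,x'\}$ and $\{0,1\}\subset Y\subset[0,\infty)$. For $t\ge0$, put

$$F_I(t)=\sum_yI(x,y)\frac{y-t}{1+t}+\sum_yI(x',y)(y-t).$$

This function is continuous, strictly decreasing, nonnegative at 0, and eventually negative. Let $m(I)$ be its zero, and rank all real numbers by their distance from $m(I)$.

A1 is immediate. The averaging axiom holds because $m(I)$ is the mean when only one data point occurs. A pair with midpoint $t\ge0$ is ranked by the sign of $F_I(t)$, which is additive in $I$. A pair with a negative midpoint is ranked alike by all memories. Hence A2 and A3 hold. However,

$$m([x,0]+[x',1])=\frac{\sqrt5-1}{2},\qquad m([x,1]+[x',0])=\sqrt2-1.$$

Under similarity-weighted averaging, these two numbers would sum to 1.

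The example also bears on the published proof of the GLS theorem. That proof infers an additive representation on a triple of predictions from A1–A3 and the occurrence of three different rankings of the triple. This inference is not valid in general. In our example, each member of a triple in $(0,1)$ is ranked first by some memory. Yet an additive representation would make the three pairwise similarity functions proportional, by lemmas 1 and 2(a) in the appendix, whereas here $s_p(x')/s_p(x)=1+t_p$. The GLS theorem itself is true, and theorem 4 proves it without this step.

## V. Medians and Other Statistics

Consider next losses that depend only on the prediction error.

**Corollary 5.** Let $Y=\Theta=\mathbb R$, $|\Gamma|\ge2$, and $L(\xi,y)=\rho(y-\xi)$, where $\rho$ is convex and $\rho(u)>\rho(0)=0$ for $u\ne0$. Axioms A1–A4 characterize the rankings (1) if and only if

$$\liminf_{u\to\infty}\frac{\rho(u+1)}{\rho(u)}=\liminf_{u\to\infty}\frac{\rho(-u-1)}{\rho(-u)}=1.$$

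The same is true with A1′ in place of A1.

The condition holds for the usual losses defining medians, quantiles, and expectiles, for Huber's loss, and for $|u|^r$ with $r\ge1$. It fails for $\cosh u-1$ and for the LINEX loss $e^u-u-1$.

Restricting the outcomes affects means and medians differently. Let $Y=\Theta$ be any open interval and $L(\xi,y)=|y-\xi|$. An outcome outside $[u,v]$ has a loss that is exactly linear on $[u,v]$, so remote outcomes exist. For positive prices, then, the axioms characterize the weighted median, although they do not characterize the weighted mean.

With only two outcomes, no regular loss has remote outcomes. Indeed, let the intervals in the definition exhaust $\Theta$ and let $\varepsilon\to0$. One outcome must serve as $y$ infinitely often, so its loss is affine and decreasing. Likewise, one outcome has an affine increasing loss. This contradicts L2. Changing the loss within our class therefore cannot remove the need for a further axiom in the binary case.

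## VI. Concluding Remarks

For positive or binary variables, the usual axioms allow the relevance of a case to depend on the level of the prediction under consideration. They also bound this dependence. The bound $(**)$ is a testable restriction, and so is A5, which removes the dependence altogether.

Our results have three limits. We retain the Archimedean axiom. Beyond one dimension we treat only squared Euclidean loss. Finally, when neither condition (a) nor (b) holds, theorem 1 is exact for A1′, but its representation may allow intransitive ties. The last point does not affect theorems 2–4.

## APPENDIX

### Proofs

We use one published result, the two-alternative case of the theorem of Gilboa and Schmeidler (2001, theorem 3.1; 2003):

> Suppose that complete relations $\succsim_I$ on $\{\xi,\eta\}$ satisfy A2 and A3, and that both strict rankings occur. Then there is a real function $v$ on case types such that $\sum_cI(c)v(c)$ is positive, zero, or negative according as $\eta\succ_I\xi$, $\eta\sim_I\xi$, or $\xi\succ_I\eta$.

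The following two lemmas assume L1, completeness, and A2–A4. They use neither convexity nor the order of $\Theta$. Write $d_{\xi\eta}(y)=L(\xi,y)-L(\eta,y)$.

**Lemma 1.** For distinct $\xi,\eta$ there is $s_{\xi\eta}=s_{\eta\xi}:\Gamma\to\mathbb R_{++}$ such that the functional

$$V_{\xi\eta}(z)=\sum_{x,y}z(x,y)s_{\xi\eta}(x)d_{\xi\eta}(y)$$

satisfies $\eta\succsim_I\xi$ iff $V_{\xi\eta}(I)\ge0$. Any additive functional that represents the comparison of $\eta$ with $\xi$ is a positive multiple of $V_{\xi\eta}$.

PROOF: By L1 and A4 both strict rankings occur, so the cited result gives a function $v$.

Suppose that two functions $f,g$ on case types take both signs, and that their sums have the same sign on every memory with at most two case types. If $f(c)>0>f(c')$, then $kf(c)+lf(c')$ and $kg(c)+lg(c')$ have the same sign for all $k,l\in\mathbb N$. Hence $f(c)/g(c)=f(c')/g(c')$. Since $f$ and $g$ also vanish together, $f$ is a positive multiple of $g$.

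By A4, this observation applies to $v(x,\cdot)$ and $d_{\xi\eta}$ for each $x$, and gives $s_{\xi\eta}(x)$. Applied on all of $\Gamma\times Y$, it gives uniqueness. ∎

**Lemma 2.** Let $\xi,\eta,\zeta$ be distinct, and let $F=\Gamma_0\times Y_0$ be finite and nonempty, with $d_{\xi\eta}$ and $d_{\eta\zeta}$ linearly independent on $Y_0$.

(a) If $V_{\xi\zeta}$ is a linear combination of $V_{\xi\eta}$ and $V_{\eta\zeta}$ on $\mathbb R^F$, then $s_{\xi\eta}$, $s_{\eta\zeta}$, and $s_{\xi\zeta}$ are proportional on $\Gamma_0$.

(b) The hypothesis of (a) holds if A1′ holds and some $z\in\mathbb R^F_{++}$ has $V_{\xi\eta}(z)=V_{\eta\zeta}(z)=0$.

PROOF: (a) Write $V_{\xi\zeta}=\lambda V_{\xi\eta}+\mu V_{\eta\zeta}$. Since $d_{\xi\zeta}=d_{\xi\eta}+d_{\eta\zeta}$, independence gives $s_{\xi\zeta}(x)=\lambda s_{\xi\eta}(x)=\mu s_{\eta\zeta}(x)$ for every $x\in\Gamma_0$.

(b) The functionals $V_{\xi\eta}$ and $V_{\eta\zeta}$ are independent. If the claim fails, all three are, and there is $e\in\mathbb R^F$ with $V_{\xi\eta}(e)=V_{\eta\zeta}(e)=1$ and $V_{\xi\zeta}(e)=-1$. Take $\varepsilon>0$ so small that $z\pm\varepsilon e\in\mathbb R_{++}^F$.

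If $V_{\xi\zeta}(z)\le0$, then $(V_{\xi\eta},V_{\eta\zeta},V_{\xi\zeta})$ has signs $(+,+,-)$ at $z+\varepsilon e$. Otherwise it has signs $(-,-,+)$ at $z-\varepsilon e$. A nearby rational vector, scaled to be integral, is a memory with the same signs. Either pattern is a strict three-cycle. ∎

For a regular loss, note that $W_{(\xi,\eta)}=V_{\xi\eta}/(\eta-\xi)$. Given $\xi<\eta<\zeta$, we write $p=(\xi,\eta)$, $q=(\xi,\zeta)$, and $r=(\eta,\zeta)$. Then $p\le q\le r$, and

$$\psi_q=w\psi_p+(1-w)\psi_r,\qquad w=\frac{\eta-\xi}{\zeta-\xi}\in(0,1). \tag{A-1}$$

The strict cycles on the triple are the sign patterns $(+,-,+)$ and $(-,+,-)$ of $(W_p,W_q,W_r)$.

**PROOF OF THEOREM 1:** Assume (i). Lemma 1 gives $(*)$ and uniqueness. We derive $(**)$ in three steps.

*Step 1: For a triple as above, no memory has $W_p(I)<0<W_r(I)$.*

If $\psi_p=\psi_r$ on $Y$, convexity makes every $L(\cdot,y)$ affine on $[\xi,\zeta]$. So by L2 some $y_0$ has $\psi_p(y_0)>\psi_r(y_0)$. Since $\psi_q$ takes both signs, there is a nonnegative weighting $\mu$ of at most two outcomes with $\mu(y_0)>0$ and $\sum\mu\psi_q=0$. By (A-1),

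$$\textstyle\sum\mu\psi_p>0>\sum\mu\psi_r.$$

Choose also $y_1$ with $\psi_p(y_1)\ge\psi_r(y_1)>0$, and $y_2$ with $\psi_r(y_2)\le\psi_p(y_2)<0$. The existence of $\mu$ and $y_1$ shows that $\psi_p$ and $\psi_r$ are linearly independent on any set containing $y_1$ and the support of $\mu$.

Suppose that $W_p(I)<0<W_r(I)$. Take a finite $F=\Gamma_0\times Y_0$ that contains the support of $I$, with $Y_0$ containing all the outcomes just chosen. The image of $\mathbb R^F_+$ under $(W_p,W_r)$ is a convex cone. It meets all four open quadrants: use $I$, and use $\mu$, $y_1$, and $y_2$ placed at one data point. A proper convex cone in the plane lies in a closed half-plane through the origin, and so misses an open quadrant. The image is therefore $\mathbb R^2$.

It follows that we can add a nonnegative vector to the all-ones vector to obtain $z\in\mathbb R^F_{++}$ with $W_p(z)=W_r(z)=0$. By lemma 2, $s_p=\lambda s_r$ on $\Gamma_0$ for some $\lambda>0$. But $\psi_p\ge\psi_r$ then gives $W_p(I)\ge\lambda W_r(I)>0$, a contradiction.

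*Step 2: For any $p\le q$ in $P$, no memory has $W_p(I)<0<W_q(I)$.*

In a counterexample we may assume that any given third functional $W$ is nonzero at $I$. If it is zero, replace $I$ by $kI+[x,y]$, where $W([x,y])\ne0$ and $k$ is large.

Consider a triple as above. If $W_p<0<W_q$, then $W_r>0$ contradicts step 1 and $W_r<0$ gives a cycle. If $W_q<0<W_r$, then $W_p<0$ contradicts step 1 and $W_p>0$ gives a cycle. This proves the claim for pairs that differ in one coordinate.

If $(\xi,\eta)\le(\xi',\eta')$ differ in both coordinates, insert the pair $(\xi,\eta')$. Either strict sign of its functional contradicts the case just proved.

*Step 3: The bound.*

Let $p\le q$, $\psi_q(y)>0$, $\psi_p(y')<0$, and $x,x'\in\Gamma$. Apply step 2 to the memories $k[x,y]+l[x',y']$. It shows that no rational $l/k$ satisfies

$$\frac{s_p(x)\psi_p(y)}{s_p(x')|\psi_p(y')|}<\frac lk<\frac{s_q(x)\psi_q(y)}{s_q(x')|\psi_q(y')|}.$$

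Hence

$$\frac{s_q(x)s_p(x')}{s_q(x')s_p(x)}\le\frac{\psi_p(y)}{\psi_q(y)}\cdot\frac{\psi_q(y')}{\psi_p(y')}. \tag{A-2}$$

Taking the infimum over $y,y'$ and the supremum over $x,x'$ gives $(**)$.

*The converse.* Assume (ii). Completeness and A2–A4 follow directly from $(*)$. Fix $p\le q$, and put $\sigma=s_p/s_q$. By $(**)$ there is $\lambda>0$ with

$$\sup\sigma/\beta(p,q)\le\lambda\le\alpha(p,q)\inf\sigma.$$

We claim that

$$s_p(x)\psi_p(y)\ge\lambda s_q(x)\psi_q(y)\quad\text{for all }x,y. \tag{A-3}$$

If $\psi_q(y)>0$, this follows from $\psi_p(y)\ge\alpha\psi_q(y)$. If $\psi_p(y)<0$, it follows from $|\psi_q(y)|\ge\beta|\psi_p(y)|$. In the remaining case, $\psi_p(y)\ge0\ge\psi_q(y)$.

Thus $W_p\ge\lambda W_q$ on memories. On every triple, the signs of $(W_p,W_q,W_r)$ are therefore nonincreasing. This excludes both cycles and proves A1′.

*Transitivity.* Of the ten nonincreasing sign patterns, only $(+,0,0)$ and $(0,0,-)$ are intransitive. It suffices to show that, if two adjacent members of $(W_p,W_q,W_r)$ vanish at $I$, then so does the third. Suppose that $W_p(I)=W_q(I)=0$. The argument for $q,r$ is the same. Then (A-3) is an equality on the support of $I$.

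If $\psi_q$ vanishes at all outcomes in $I$, so does $\psi_p$. By (A-1) so does $\psi_r$, and we are done.

Otherwise $I$ contains cases $(x,y)$ and $(x',y')$ with $\psi_q(y)>0>\psi_q(y')$. For any two such cases, equality in (A-3) gives $\psi_p(y')<0$ and equality in (A-2). The left side of (A-2) is at most $e^{H(s_p,s_q)}\le\alpha\beta$, and its right side is at least $\alpha\beta$. So $H(s_p,s_q)=\delta(p,q)$, and both infima in (2) are attained. This is impossible under (b).

Under (a), it forces $\delta(p,q)=0$, so both ratios on the right of (A-2) equal 1. Hence $\psi_p=\psi_q$ at every outcome in $I$, and by (A-1) also $\psi_q=\psi_r$ there. The outcomes $y,y'$ now show that $\delta(q,r)=0$. So $s_r$ is proportional to $s_q$, and $W_r(I)=0$. ∎

**PROOF OF THEOREM 2:** Since $\psi_p$ is nonincreasing in $p$, definition (2) gives

$$p\le p'\le q'\le q\ \Longrightarrow\ \alpha(p',q')\le\alpha(p,q),\quad\beta(p',q')\le\beta(p,q). \tag{A-4}$$

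We first note that (iii) is equivalent to $\delta\equiv0$. Remote outcomes for an interval containing $p$ and $q$ give $\alpha(p,q),\beta(p,q)\le1+\varepsilon$. Conversely, given $[u,v]$, choose $u'<u$ and $v'>v$ in $\Theta$. Every pair within $[u,v]$ lies between $(u',u)$ and $(v,v')$. If $\delta$ vanishes at these two pairs, outcomes that approach the infima in (2) are the required remote outcomes.

If $\delta\equiv0$, then by theorem 1 comparable pairs have proportional similarity functions. Any two pairs are comparable to their coordinatewise minimum, which belongs to $P$. So (iii) implies (i). Clearly (i) implies (ii).

It remains to construct a transitive family without a fixed similarity when $\delta\not\equiv0$. Reflecting $\Theta$ exchanges $\alpha$ and $\beta$, so we may assume that $\alpha\not\equiv1$. By (A-4) and the openness of $\Theta$, there are points

$$u_0<u_1<u_2<v_2<v_1<v_0$$

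in $\Theta$ such that $e=(u_1,u_2)$ and $f=(v_2,v_1)$ have $\alpha_0=\alpha(e,f)>1$. Put

$$Q=[u_0,u_1]\times[v_1,v_0]\subset P,\qquad\ell=v_0-u_0,\qquad\omega=\min\{u_2-u_1,\,v_1-v_2\}/\ell.$$

*Step 1: There is $\theta\in(0,1)$ such that, whenever $p=(\xi,\eta)\in Q$, $\psi_p(y)>0$, and $\xi'<\xi<\eta<\eta'$ in $\Theta$,*

$$\psi_{(\eta,\eta')}(y)\le\theta\,\psi_p(y),\qquad\psi_p(y)\le\theta\,\psi_{(\xi',\xi)}(y). \tag{A-5}$$

Suppress $y$, and write $\psi_+=\psi_{(\eta,\eta')}$ and $\psi_-=\psi_{(\xi',\xi)}$. The points $u_1,u_2,v_2,v_1$ cut $[\xi,\eta]$ into subintervals. The number $\psi_p$ is a weighted average of the values of $\psi$ on them. All these values lie in $[\psi_+,\psi_-]$, and $\psi_e$ and $\psi_f$ each have weight at least $\omega$.

If $\psi_+\le0$, the first inequality is trivial. Otherwise $\psi_e\ge\alpha_0\psi_f\ge\alpha_0\psi_+$, so

$$\psi_p\ge[1+\omega(\alpha_0-1)]\,\psi_+.$$

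Next, $\psi_->0$, and $\psi_f\le\psi_-/\alpha_0$ whatever the sign of $\psi_f$. So

$$\psi_p\le[1-\omega(1-1/\alpha_0)]\,\psi_-.$$

These two bounds give a suitable $\theta$.

*Step 2: If $p\le q$ in $Q$ differ in one coordinate, by $\Delta$, then $\delta(p,q)\ge\kappa\Delta$, where $\kappa=(1-\theta)/\ell$.*

Take $y$ with $\psi_q(y)>0$, and suppress it.

If $p=(\xi,\eta)$ and $q=(\xi,\eta+\Delta)$, then $\psi_q=(1-\tau)\psi_p+\tau\psi_{(\eta,\eta+\Delta)}$ with $\tau\ge\Delta/\ell$. By (A-5), $\psi_p-\psi_q\ge\tau(1-\theta)\psi_p$.

If $p=(\xi,\eta)$ and $q=(\xi+\Delta,\eta)$, then $\psi_p=(1-\tau)\psi_q+\tau\psi_{(\xi,\xi+\Delta)}$ with $\tau\ge\Delta/\ell$. By (A-5) applied at $q$,

$$\psi_p-\psi_q\ge\tau(1-\theta)\psi_{(\xi,\xi+\Delta)}\ge\tau(1-\theta)\psi_p.$$

In both cases $\psi_q\le(1-\kappa\Delta)\psi_p$. Hence $\delta(p,q)\ge-\log(1-\kappa\Delta)\ge\kappa\Delta$.

*Step 3: The construction.*

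Define $\varphi(p)=(\kappa/4)\operatorname{dist}(p,\mathbb R^2\setminus Q)$. This function is not constant on $P$.

Let $p\le q$ differ in one coordinate. If the segment between them misses $Q$, then $\varphi(p)=\varphi(q)=0$. Otherwise it meets $Q$ in a segment with endpoints $p'\le q'$, where $\varphi(p')=\varphi(p)$ and $\varphi(q')=\varphi(q)$. By step 2 and (A-4),

$$|\varphi(p)-\varphi(q)|\le\delta(p',q')/4\le\delta(p,q)/4.$$

For general $p\le q$, change one coordinate at a time and use (A-4) again. This gives $|\varphi(p)-\varphi(q)|\le\delta(p,q)/2$.

Fix $x_0\in\Gamma$. Set $s_p(x_0)=e^{\varphi(p)}$, and $s_p(x)=1$ for $x\ne x_0$. Then $H(s_p,s_q)=|\varphi(p)-\varphi(q)|$, so $(**)$ and condition (a) hold. By theorem 1, the family defined by $(*)$ satisfies A1–A4. By the uniqueness of each $s_p$, it has no fixed similarity. ∎

**PROOF OF THEOREM 3:** Suppose that (1) holds. Let $\Lambda_I(\xi)=\sum I(x,y)s(x)L(\xi,y)$. A violation of A5 would give

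$$\Lambda_I(\xi_i)-\Lambda_I(\xi_{i+1})<\Lambda_J(\xi_i)-\Lambda_J(\xi_{i+1})\qquad(i=1,2,3).$$

Summing over $i$ yields $0<0$. The other axioms are immediate.

Conversely, assume completeness and A2–A5, so that lemma 1 applies. Take $\xi_1<\xi_2<\xi_3$, and write $V_i=V_{\xi_i\xi_{i+1}}$. The first paragraph of step 1 in the proof of theorem 1 uses only regularity. It provides a finite $Y_0$ on which $d_{\xi_1\xi_2}$ and $d_{\xi_2\xi_3}$ are independent. Let $F=\Gamma_0\times Y_0$, with $\Gamma_0$ finite and nonempty.

Suppose that $V_1,V_2,V_3$ are independent on $\mathbb R^F$. Then all three are negative at some integer vector, which we may write as $I-J$ with memories $I,J$. Each $V_i$ takes both signs on single cases, so its values on memories meet every sufficiently long real interval. For large $n$ we can therefore choose memories $K_i$ with

$$-nV_i(J)<V_i(K_i)<-nV_i(I).$$

The memories $nI,nJ,K_1,K_2,K_3$ violate A5.

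So $V_3$ is a combination of $V_1$ and $V_2$ on $\mathbb R^F$. By lemma 2(a), the three similarity functions are proportional on every finite $\Gamma_0$, and hence on $\Gamma$. Thus pairs that share a point have proportional similarity functions. Any two pairs are linked through such pairs, which proves (1). ∎

**PROOF OF THEOREM 4:** If $Y$ is collinear, identify its line with $\mathbb R$. The loss is regular. By (3), $\delta\equiv0$ iff $a=-\infty$ and $b=\infty$. The claim then follows from theorem 2.

Otherwise, pass to the affine hull of $Y$. We may assume that $\Theta$ is open in $\mathbb R^d$, with $d\ge2$. L1 holds because $d_{\xi\eta}$ is a nonconstant affine function that vanishes at the midpoint of $\xi$ and $\eta$, which lies in $\Theta$. Assume A1′ and A2–A4, and apply lemma 1.

Suppose that $\xi,\eta,\zeta\in\Theta$ are noncollinear and are equidistant from some $c\in\Theta$. Then

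$$d_{\xi\eta}(y)=2(\eta-\xi)\cdot(y-c),\qquad d_{\eta\zeta}(y)=2(\zeta-\eta)\cdot(y-c).$$

Choose a simplex in $\Theta$ with $c$ in its interior, and express its vertices as convex combinations of outcomes. This gives a finite $Y_0\subset Y$ whose convex hull has $c$ in its interior. Hence $c=\sum_{y\in Y_0}\mu(y)y$ for strictly positive weights $\mu$ that sum to 1, and the two displayed functions are independent on $Y_0$. Apply lemma 2 with $z(x,y)=\mu(y)$ and any finite $\Gamma_0$. It shows that $s_{\xi\eta}$ and $s_{\xi\zeta}$ are proportional.

Now fix distinct $\xi,\eta\in\Theta$. Choose a third point $\zeta\in\Theta$ on the sphere with diameter $[\xi,\eta]$. The three points are noncollinear, and are equidistant from the center, which lies in $\Theta$. For $\eta'$ near $\eta$, the conditions

$$\|c-\xi\|=\|c-\eta'\|=\|c-\zeta\|$$

are two independent linear equations in $c$. They have a solution near that center, and hence in $\Theta$. So $s_{\xi\eta'}$ is proportional to $s_{\xi\zeta}$ for all such $\eta'$.

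Up to scale, $s_{\xi\eta}$ is therefore locally constant in $\eta$. The set $\Theta\setminus\{\xi\}$ is connected, so $s_{\xi\eta}$ does not depend on $\eta$, up to scale. Since $s_{\xi\eta}=s_{\eta\xi}$, one function serves all pairs. ∎

**PROOF OF COROLLARY 5:** Taking $y=\xi$ gives L1. Taking $y$ inside a given interval gives L2. By theorem 2 and reflection, it suffices to show that $\alpha\not\equiv1$ iff $\liminf_{u\to\infty}\rho(u+1)/\rho(u)>1$.

Put $g(u)=\rho(u+1)-\rho(u)$. This function is nondecreasing, and $g(0)=\rho(1)>0$. Since $\psi_{(j,j+1)}(y)=g(y-j-1)$, the value of $\alpha$ at two unit intervals shifted by $k$ is

$$\alpha_k=\inf\{g(u+k)/g(u):g(u)>0\}.$$

By (A-4), $\alpha\not\equiv1$ iff $\alpha_k>1$ for some $k\in\mathbb N$.

Suppose that $\alpha_k=c>1$. For $u>0$ and integers $1\le j\le u$, we have $g(u-j)\le c^{-\lfloor j/k\rfloor}g(u)$. Therefore

$$\rho(u)=\rho(u-\lfloor u\rfloor)+\sum_{j=1}^{\lfloor u\rfloor}g(u-j)\le\Big(1+\frac{kc}{c-1}\Big)g(u).$$

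So $\rho(u+1)/\rho(u)=1+g(u)/\rho(u)$ is bounded away from 1.

Conversely, suppose that $\rho(u+1)\ge c\rho(u)$ for all $u\ge n-1$, where $c>1$ and $n\ge2$ is an integer. If $g(u)>0$, then $u>-1$, and so $g(u)\le\rho(u+1)\le\rho(u+n)$. Hence

$$g(u+n+j)\ge(c-1)\rho(u+n+j)\ge(c-1)c^j\rho(u+n)\ge(c-1)c^jg(u).$$

For large $j$ this gives $\alpha_{n+j}>1$. ∎
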